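\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\quer}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\tra}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\specLB}{SpecLB}

\begin{document}
\title{The Limits of Noise and Regression for Small Databases}
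\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The projection mechanism answers linear queries under differential
  privacy by adding data-independent noise and then solving a
  regression problem. Its average ($\ell_2$) error is nearly optimal
  for every workload and every database size $n$. We ask how much this
  design loses when error is measured in $\ell_p$, if we are free to
  choose the linear measurements, the noise, and the post-processing.
  We show that its competitiveness ratio is $n^{\kappa(p)}$ up to
  polylogarithmic factors, where
  \[
  \kappa(p)=\frac{(p-1)(p-2)}{p(p+2)}\ \text{ for } 2\le p\le 4,
  \qquad
  \kappa(p)=1-\frac3p\ \text{ for } 4\le p\le\infty .
  \]
  Gaussian noise achieves this ratio on every workload, and there are
  counting queries on which no noise distribution does better. We also
  show that independent Gaussian noise, followed by a suitable
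  regression step, answers arbitrary counting queries with error
  $\tilde O(\sqrt n)$ in the fourth moment, and that four is the largest
  moment for which the design can do so. The results are information
  theoretic. The main tool is a decomposition of the query matrix,
  proved using convex duality and restricted invertibility.
\end{abstract}

\section{Introduction}

Private data analysis asks how accurately we can publish statistics of
a database while protecting the people whose records it contains. We
take a database to be a multiset of at most $n$ elements of a finite
universe $\univ$, and we use the standard notion of protection.

\begin{definition}[\cite{DMNS}]
  A randomized algorithm $\mech$ is \emph{$(\eps,\delta)$-differentially
  private} if $\Pr[\mech(D)\in S]\le e^\eps\,\Pr[\mech(D')\in S]+\delta$
  for all events $S$, whenever $D'$ is obtained from $D$ by adding or
  removing one element.
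\end{definition}

A \emph{linear query} is a function $q\colon\univ\to\R$, and its answer
on $D$ is $\sum_{e\in D}q(e)$. It is a \emph{counting query} if it takes
values in $\{0,1\}$. Any workload $\quer$ of counting queries can be
answered privately with error $\tilde O(\sqrt n)$ on every
query~\cite{HR}, and in general this cannot be
improved~\cite{DN,BUV}.\footnote{In the introduction we suppress the
  dependence on $\eps$ and $\delta$, and $\tilde O$ hides factors
  polylogarithmic in $n$, $|\quer|$ and $|\univ|$.} Many workloads are
much easier, so one would like to compete with the best mechanism for
the given workload and the given $n$. For average error, the projection
mechanism of Nikolov, Talwar, and Zhang~\cite{NTZ} does so up to a
polylogarithmic factor. Nikolov~\cite{Nik15} removed the dependence of
this factor on $|\quer|$ by optimizing the covariance of the noise.

The projection mechanism reads the data once, to compute some linear
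measurements, and adds noise whose distribution does not depend on the
data. It then exploits the small size of the database in a regression
step, which is post-processing. We call any mechanism of this form
\emph{additive}. The class also contains the factorization
mechanisms~\cite{ENU}, the $K$-norm mechanism~\cite{HT}, and the
chaining mechanism for average error~\cite{BBNS}. It is attractive
because the only computation that touches the data is a noisy sum.

How good are additive mechanisms for error measures stronger than
average error? The natural scale is $\ell_p$ error, which runs from
average error at $p=2$ to worst-case error at $p=\infty$. For databases
of unrestricted size, Gaussian noise is nearly optimal along the whole
scale~\cite{ENU,NT,LUZ}. For small databases, it is remarked
in~\cite{Nik15} that post-processing will probably not suffice at
$p=\infty$. The lower bound technique of Cheu and Ullman~\cite{CU} for
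pan-privacy confirms this, and by comparing norms it gives a polynomial
gap for $p>4$. To our knowledge, it was not known whether there is a
polynomial gap for $2<p\le 4$, or how large the gap can be for any
finite $p>2$. We answer both questions. Let
\begin{equation}\label{eq:kappa}
  \kappa(p)\triangleq
  \begin{cases}
    \dfrac{(p-1)(p-2)}{p(p+2)} & 2\le p\le 4,\\[2ex]
    1-\dfrac3p & 4\le p\le\infty.
  \end{cases}
\end{equation}

\begin{theorem}[Informal]\label{thm:main}
  Let $2\le p\le\infty$. For every workload and every $n$, some additive
  mechanism with Gaussian noise has $\ell_p$ error at most
  $\tilde O(n^{\kappa(p)})$ times that of the best private mechanism.
  For every $n$ there is a workload of counting queries, of size
  polynomial in $n$, on which every additive mechanism has $\ell_p$
  error $\tilde\Omega(n^{\kappa(p)})$ times that of the best private
  mechanism.
\end{theorem}

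Thus the polylogarithmic ratios of~\cite{NTZ,Nik15} do not extend to any
fixed $p>2$, whatever noise and regression we use. For example, the best
ratio is $n^{2/15}$ for $p=3$, $n^{1/4}$ for $p=4$, and $n^{1/2}$ for
$p=6$. The change of formula at $p=4$ comes from the following fact.

\begin{theorem}[Informal]\label{thm:main2}
  If independent Gaussian noise is added to each of any number of
  counting queries, the noisy answers can be post-processed so that the
  error $u_q$ on query $q$ satisfies
  $\bigl(\frac1{|\quer|}\sum_q|u_q|^p\bigr)^{1/p}
  =\tilde O(n^{\max\{1/2,\,1-2/p\}})$. No additive mechanism achieves a
  smaller exponent on all workloads.
\end{theorem}

For $p\le4$ this matches the best worst-case rate of arbitrary private
mechanisms. In comparison, interpolating between the least squares
guarantee of~\cite{NTZ} and the trivial bound $O(n)$ gives only
$\tilde O(n^{3/4})$ at $p=4$.

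Two remarks about the scope of these theorems are in order. First, they
concern the information present in the noisy measurements. The lower
bounds allow unlimited computation, and we do not claim that our
mechanisms run in polynomial time. Second, unlike in~\cite{Nik15}, our
logarithmic factors depend on $|\quer|$. We have not optimized them.

\paragraph{Techniques.}
We replace least squares by a search for a small database whose residual
passes a family of linear tests, in the spirit of minimum distance and
polyhedral estimators~\cite{Yat,JN}. The tests are signed indicators of
the queries on which a sparse database has large answers. Large errors
can be located with very sparse databases, and hence with few tests.
This trade-off gives the fourth moment bound.

To compete on a given workload we prove a decomposition theorem. If the
optimal error on databases of size $n$ is $R$, then, up to logarithms,
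the query matrix is the sum of two matrices. The first can be answered
by Gaussian noise with error $R$ on databases of any size. In the second,
any $k\le n$ columns have factorization norm at most $(k/n)^{1/p}R$. For
$p=2$ this corresponds to the split into large and small eigenvalues
in~\cite{Nik15}. For $p>2$ each set of columns has its own worst
weighting of the queries, and the main work is to find one split that
serves all these weightings.

In the hard workloads, the queries form many blocks, and every universe
element affects many blocks. A small set of elements can be concentrated
in only a few blocks, which a general mechanism can exploit. An additive
mechanism has to measure all blocks at once. We show that it then
measures some block poorly, using the hybrid argument of~\cite{CU}.

\section{Preliminaries}

For a matrix $M$, we write $M_S$ for the submatrix with columns in $S$,
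$\|M\|_{\tr}$ and $\|M\|_F$ for the trace and Frobenius norms, $\|M\|_2$
for the operator norm, and
$\sigma_{\min}(M)\triangleq\min_{\|x\|_2=1}\|Mx\|_2$. The largest
Euclidean norm of a column is $\|M\|_{1\to2}$, and $\|M\|_{p,2}$ is the
$\ell_p$ norm of the vector of Euclidean norms of the rows.

Throughout, $2\le p\le\infty$, $0<\eps<1$, $0<\delta\le1/2$, and
\[
N\triangleq\lfloor\eps n\rfloor\ge1,
\qquad\text{so that}\qquad N/\eps\le n\le 2N/\eps .
\]
We write $X\lesssim Y$ if $X\le C\log^C(N|\quer||\univ|/\delta)\,Y$ for
an absolute constant $C$. No hidden constant depends on $p$.

\subsection{Histograms, Error, and Additive Mechanisms}

As in~\cite{Nik15}, a database of size at most $n$ is represented by a
histogram $x\in nB_1\triangleq\{x\in\R^\univ:\|x\|_1\le n\}$, and $x,x'$
are neighbors if $\|x-x'\|_1\le1$. A workload is a nonzero matrix
$A\in\R^{\quer\times\univ}$, and the true answers are $Ax$. Our lower
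bounds for additive mechanisms use only non-negative integer histograms.
The error of a mechanism is
\[
\err_p(\mech,n,A)\triangleq\sup_{x\in nB_1}
\bigl(\E\|\mech(x)-Ax\|_p^2\bigr)^{1/2},
\]
and $\opt_p(n,A)$ is its infimum over $(\eps,\delta)$-differentially
private mechanisms. We do not normalize by the number of queries; this
has no effect on ratios.

\begin{definition}
  A mechanism is \emph{additive} if it has the form $\mech(x)=f(Bx+z)$,
  where $B$ is a matrix with any number of rows, $z$ is a random vector
  whose law does not depend on $x$, the map $x\mapsto Bx+z$ is
  $(\eps,\delta)$-differentially private, and $f$ is any, possibly
  randomized, function. We let $\add_p(n,A)$ be the infimum of
  $\err_p(\mech,n,A)$ over additive mechanisms.
\end{definition}

All of $B$, $z$ and $f$ may depend on $A$, $n$, $p$, $\eps$ and $\delta$.

\subsection{Factorization Norms and the Spectral Lower Bound}

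Define $r\in[1,\infty]$ by $1/r+2/p=1$. Let $\cW$ be the set of
non-negative diagonal $\quer\times\quer$ matrices $W$ with
$\|\diag W\|_r\le1$. By H\"older's inequality,
$\|y\|_p=\max_{W\in\cW}\|W^{1/2}y\|_2$. Let $\cP$ be the set of
non-negative diagonal $\univ\times\univ$ matrices of trace one. We use
the factorization norm studied by Nikolov and Tang~\cite{NT}, and its
restriction to $k$ columns:
\[
\Gamma_p(A)\triangleq\min\{\|F\|_{p,2}:A=FB,\ \|B\|_{1\to2}\le1\},
\qquad
\Gamma_{p,k}(A)\triangleq\max_{|S|\le k}\Gamma_p(A_S).
\]
Note that $\Gamma_{p,1}(A)$ is the largest $\ell_p$ norm of a column.
Placing $j$ left factors side by side, and the right factors in a block
diagonal matrix, shows that
\begin{equation}\label{eq:union}
  \Gamma_{p,jk}(A)\le\sqrt j\;\Gamma_{p,k}(A)
  \qquad\text{for all integers } j,k\ge1 .
\end{equation}

\begin{lemma}[cf.~\cite{NT}]\label{lm:dual}
  The function $(W,P)\mapsto\|W^{1/2}AP^{1/2}\|_{\tr}$ is concave on
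  $\cW\times\cP$, and its maximum is $\Gamma_p(A)$. In particular,
  $\Gamma_p$ is a norm.
\end{lemma}
\begin{proof}
  By the semidefinite description of the trace norm,
  \[
  2\|W^{1/2}AP^{1/2}\|_{\tr}=\inf\Bigl\{\tr(WX)+\tr(PY):
  \begin{pmatrix}X&A\\A^\tra&Y\end{pmatrix}\succeq0\Bigr\}.
  \]
  This gives concavity. By the minimax theorem, the maximum over
  $(W,P)$ equals the infimum of $\|\diag X\|_{p/2}+\|\diag Y\|_\infty$.
  Writing $X=FF^\tra$, $Y=B^\tra B$, $A=FB$, and balancing the scales of
  $F$ and $B$, we see that this infimum is $2\Gamma_p(A)$.
\end{proof}

A mechanism for $A$ yields one for $W^{1/2}A$, whose $\ell_2$ error is
at most the original $\ell_p$ error. The spectral lower bound for
average error therefore has the following consequence.

\begin{theorem}[\cite{NTZ}; see also~\cite{Nik15}]\label{thm:spec}
  If $\eps$ is small enough, and $\delta$ is small enough with respect
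  to $\eps$, then $\opt_p(n,A)=\Omega(\specLB_p(N,A)/\eps)$, where
  \[
  \specLB_p(N,A)\triangleq\max_{W\in\cW}\ \max_{1\le|S|\le N}
  \sqrt{|S|}\;\sigma_{\min}(W^{1/2}A_S).
  \]
\end{theorem}

We also need the restricted invertibility principle, in the weighted
form stated in~\cite{Nik15}.

\begin{theorem}[\cite{BT,SS}]\label{thm:rip}
  Let $M$ have columns indexed by $\univ$, and let $P\in\cP$. For every
  positive integer $k\le\frac14\|MP^{1/2}\|_F^2/\|MP^{1/2}\|_2^2$ there
  is a set $S$ of size $k$ with
  $\sigma_{\min}(M_S)^2\ge\frac14\|MP^{1/2}\|_F^2$.
\end{theorem}

\subsection{Basic Mechanisms and Sparse Approximation}

Privacy is preserved by post-processing, and privacy parameters add up
under adaptive composition. We use two standard mechanisms;
see~\cite{DR}.

\begin{lemma}[Gaussian mechanism]\label{lm:gauss}
  Let $c_{\eps,\delta}\triangleq\sqrt{2\ln(2/\delta)}/\eps$, and let $g$
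  be a standard Gaussian vector. If $\|B\|_{1\to2}\le1$, then
  $Bx+c_{\eps,\delta}\,g$ is $(\eps,\delta)$-differentially private.
\end{lemma}

\begin{lemma}[Exponential mechanism~\cite{MT}]\label{lm:exp}
  Suppose that each of $M$ candidates has a loss which changes by at
  most $1$ between neighboring databases. There is an
  $(\eps,0)$-differentially private mechanism which, for every $t>0$,
  with probability at least $1-e^{-t}$ selects a candidate whose loss is
  within $\frac2\eps(\ln M+t)$ of the minimum.
\end{lemma}

Let $\net_k\subseteq B_1$ be the set of averages of $k$ vectors, each of
which is zero or a signed standard basis vector. Then
$|\net_k|\le(2|\univ|+1)^k$. The next lemma is the halving argument from
discrepancy theory~\cite{LSV}, which is used for query release
in~\cite{NTU}. It relies on Banaszczyk's theorem~\cite{Ban}: if a closed
convex set $K$ has standard Gaussian measure at least $1/2$, then any
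vectors of Euclidean norm at most one have a signed sum in $5K$.

\begin{lemma}\label{lm:sparse}
  There is an absolute constant $C_0\ge1$ such that, for every
  $E\in\R^{\quer\times\univ}$, $k\ge1$, and $v\in B_1$, some
  $v'\in\net_k$ satisfies
  $\|E(v-v')\|_p\le C_0\sqrt{\ln(4|\quer|)}\;\Gamma_{p,k}(E)/k$.
\end{lemma}
\begin{proof}
  Since $\net_k$ is finite and $\bigcup_j\net_{2^jk}$ is dense in $B_1$,
  we may assume that $v\in\net_{2^jk}$ for some $j\ge1$. Let $v$ be the
  average of $z_1,\ldots,z_{2^jk}$. By \eqref{eq:union}, we can write
  $Ez_i=Fb_i$ with $\|b_i\|_2\le1$ and
  $\|F\|_{p,2}\le2^{j/2}\Gamma_{p,k}(E)$. The set of $y$ such that
  $|\langle f,y\rangle|\le\sqrt{2\ln(4|\quer|)}\|f\|_2$ for all rows $f$
  of $F$ has Gaussian measure at least $1/2$. So there are signs with
  \[
  \Bigl\|E\sum_i\pm(z_{2i}-z_{2i-1})\Bigr\|_p
  \le10\sqrt{2\ln(4|\quer|)}\;2^{j/2}\,\Gamma_{p,k}(E).
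  \]
  Keep one vector from each pair, according to its sign. This moves $v$
  into $\net_{2^{j-1}k}$, and moves $Ev$ by at most the right hand side
  divided by $2^jk$. We repeat until $j=0$ and sum the geometric series.
\end{proof}

\section{Regression by Testing}

Algorithm~\ref{alg:test} adds Gaussian noise to several workloads and
looks for a small database which is consistent with the noisy answers
along prescribed directions. Its noise is scaled to leave room for one
more measurement, which we will need in Section~\ref{sec:upper}. In our
applications $J=O(\log(2N|\quer|))$.

\begin{algorithm}
  \caption{Testing Mechanism}\label{alg:test}
  \begin{algorithmic}[1]
    \REQUIRE \emph{(Public)} Matrices
    $G_0,\ldots,G_J\in\R^{\quer\times\univ}$ and positive numbers
    $a_j\ge\|G_j\|_{1\to2}$. For each $j$ and each integer $k\ge1$, a set
    $\Phi_{j,k}\subseteq\R^\quer$ of at most $2(2|\univ|+1)^k$ tests.
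    \REQUIRE \emph{(Private)} Histogram $x\in nB_1$.
    \STATE Let $\sigma\triangleq c_{\eps,\delta}\sqrt{J+2}$ and
    $\theta\triangleq2\sqrt{\ln(4(J+1)N(2|\univ|+1))}$.
    \STATE Compute $y_j\triangleq G_jx+\sigma a_jg_j$, where the $g_j$
    are independent standard Gaussian vectors.
    \STATE Let $\hat x$ be the point of $nB_1$ of least Euclidean norm
    such that
    \[
    |\langle\phi,\,y_j-G_j\hat x\rangle|\le
    \theta\sigma a_j\sqrt k\,\|\phi\|_2
    \qquad\text{for all } j,k \text{ and all }\phi\in\Phi_{j,k}.
    \]
    If there is no such point, let $\hat x\triangleq0$.
    \ENSURE $\hat x$.
  \end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:test}
  Algorithm~\ref{alg:test} is additive. It remains so if it also
  releases $Bx+\sigma g$, where $\|B\|_{1\to2}\le1$ and $g$ is an
  independent standard Gaussian vector. The vector
  $v\triangleq\hat x-x$ always lies in $2nB_1$, and with probability at
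  least $1-N^{-2}$,
  \begin{equation}\label{eq:pass}
    |\langle\phi,G_jv\rangle|\le2\theta\sigma a_j\sqrt k\,\|\phi\|_2
    \qquad\text{for all } j,k \text{ and all }\phi\in\Phi_{j,k}.
  \end{equation}
\end{lemma}
\begin{proof}
  Stacking $B$ and the matrices $G_j/a_j$ gives a matrix with columns of
  norm at most $\sqrt{J+2}$, so Lemma~\ref{lm:gauss} gives privacy. The
  true histogram violates some constraint with probability at most
  $(J+1)\sum_{k\ge1}4(2|\univ|+1)^ke^{-\theta^2k/2}\le N^{-2}$.
  Otherwise both $x$ and $\hat x$ satisfy all constraints, and
  \eqref{eq:pass} follows from the triangle inequality.
\end{proof}

We now define the tests that control the fourth moment. Let $G$ have
entries of absolute value at most $\tau$, so that
$\Gamma_{\infty,k}(G)\le\tau\sqrt k$. Let
\[
\lambda_k\triangleq2n\tau C_0\sqrt{\ln(4|\quer|)/k}.
\]
By Lemma~\ref{lm:sparse} with $p=\infty$, for every $v\in2nB_1$ there is
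a $z\in2nG\net_k$ with $\|Gv-z\|_\infty\le\lambda_k$. For each
$z\in2nG\net_k$ define a test by $\phi_q=\sign(z_q)$ if
$|z_q|>2\lambda_k$, and $\phi_q=0$ otherwise. Let $\Phi_k(G,\tau)$ be the
set of these tests.

\begin{lemma}\label{lm:four}
  Let $v\in2nB_1$ satisfy
  $|\langle\phi,Gv\rangle|\le b\sqrt k\|\phi\|_2$ for all $k\ge1$ and all
  $\phi\in\Phi_k(G,\tau)$. Then $\|Gv\|_4\lesssim\sqrt{b\tau n}$.
\end{lemma}
\begin{proof}
  Let $u=Gv$ and fix $k$. Take $z$ with $\|u-z\|_\infty\le\lambda_k$, let
  $\phi$ be its test, and let $t$ be the size of the support of $\phi$.
  The support contains every $q$ with $|u_q|>3\lambda_k$, and
  $\phi_qu_q\ge\lambda_k$ on the support. Hence
  $t\lambda_k\le b\sqrt{kt}$, and
  \[
  \bigl|\{q:|u_q|>3\lambda_k\}\bigr|\le\frac{b^2k}{\lambda_k^2}
  =\frac{b^2\lambda_1^2}{\lambda_k^4}.
  \]
  We have $\|u\|_\infty\le2n\tau\le\lambda_1$, and consecutive
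  $\lambda_k$ differ by a factor of at most $\sqrt2$. So for every
  $\lambda>0$, at most $O(b^2\lambda_1^2/\lambda^4)$ coordinates of $u$
  exceed $\lambda$ in absolute value. The $i$-th largest value of $u_q^4$
  is therefore $O(b^2\lambda_1^2/i)$, and summing over $i\le|\quer|$
  proves the lemma.
\end{proof}

This gives the positive part of Theorem~\ref{thm:main2}.

\begin{theorem}\label{thm:bounded}
  If the entries of $A$ lie in $[-1,1]$, then a post-processing $\mech$
  of $Ax$ plus independent Gaussian noise is additive and satisfies,
  for all $p\ge2$,
  \[
  |\quer|^{-1/p}\err_p(\mech,n,A)\lesssim N^{\max\{1/2,\,1-2/p\}}/\eps.
  \]
\end{theorem}
\begin{proof}
  Run Algorithm~\ref{alg:test} with $J=0$, $G_0=A$, $a_0=\sqrt{|\quer|}$
  and $\Phi_{0,k}=\Phi_k(A,1)$, and output $A\hat x$. We always have
  $\|Av\|_\infty\le2n\le4N/\eps$. So the event that \eqref{eq:pass} fails
  contributes at most $4/\eps$ to the normalized error. When
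  \eqref{eq:pass} holds, Lemma~\ref{lm:four} gives
  $|\quer|^{-1/4}\|Av\|_4\lesssim\sqrt N/\eps$. This settles $p\le4$. For
  $p>4$ use $\|u\|_p\le\|u\|_4^{4/p}\|u\|_\infty^{1-4/p}$.
\end{proof}

\section{Competitiveness of Gaussian Noise}\label{sec:upper}

The following is the formal version of the first half of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
  For every $A$, $n$ and $p$, there is an additive mechanism $\mech$
  with Gaussian noise such that
  $\err_p(\mech,n,A)\lesssim N^{\kappa(p)}\specLB_p(N,A)/\eps$. In
  particular, for $\eps$ and $\delta$ as in Theorem~\ref{thm:spec},
  \[
  \add_p(n,A)\lesssim(\eps n)^{\kappa(p)}\opt_p(n,A).
  \]
\end{theorem}

Throughout this section, $\Lambda\triangleq\specLB_p(N,A)$ and
$R\triangleq C_1\Lambda\log(2N)$, for a large enough absolute constant
$C_1$. We first decompose $A$, and then apply Algorithm~\ref{alg:test}
to one of the two parts.

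\subsection{A Single Weighting of the Queries}

The first lemma is a version of the concluding argument
of~\cite{Nik15}.

\begin{lemma}\label{lm:profile}
  Let $W\in\cW$ and $P\in\cP$, and let
  $\sigma_1\ge\sigma_2\ge\ldots$ be the singular values of
  $W^{1/2}AP^{1/2}$, padded with zeros. Then
  $\sum_{i\le N}\sigma_i+\sqrt N(\sum_{i>N}\sigma_i^2)^{1/2}\le R$. In
  particular, $\Gamma_{p,N}(A)\le R$.
\end{lemma}
\begin{proof}
  Let $t_j\triangleq\sum_{i>j}\sigma_i^2$. We claim that
  $t_j\le32\Lambda^2/j$ for $1\le j\le N$. Taking $|S|=1$ in the
  definition of $\Lambda$ gives $t_0\le\Lambda^2$, which covers $j<4$.

  Let $j\ge4$ and $t_j>0$. Choose a contraction $T$ such that
  $TW^{1/2}AP^{1/2}$ has singular values $\min\{\sigma_i,\sqrt{t_j/j}\}$.
  The squared Frobenius norm of this matrix is at least $t_j$, because
  either its first $j$ singular values all equal $\sqrt{t_j/j}$, or all
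  the later ones are unchanged. By Theorem~\ref{thm:rip}, some $S$ of
  size $\lfloor j/4\rfloor\ge j/8$ has
  $\sigma_{\min}(W^{1/2}A_S)^2\ge\sigma_{\min}(TW^{1/2}A_S)^2\ge t_j/4$.
  This proves the claim.

  It follows that $\sqrt{Nt_N}=O(\Lambda)$. Also $\sigma_1\le\Lambda$ and
  $j\sigma_{2j}^2\le t_j$, so $\sigma_i=O(\Lambda/i)$ for $i\le N$. This
  proves the inequality. The bound on $\Gamma_{p,N}(A)$ follows from
  Lemma~\ref{lm:dual}, by taking $P$ with at most $N$ nonzero entries.
\end{proof}

\begin{lemma}\label{lm:single}
  For every $V\in\cW$ there is a matrix $L$ with
  $\Gamma_p(L)+\sqrt N\,\|V^{1/2}(A-L)\|_{1\to2}\le2R$.
\end{lemma}
\begin{proof}
  The left hand side is the maximum, over $W\in\cW$ and $P,P'\in\cP$, of
  \[
  \|W^{1/2}LP^{1/2}\|_{\tr}+\sqrt N\,\|V^{1/2}(A-L)P'^{1/2}\|_F .
  \]
  This expression is continuous, convex in $L$, and concave in
  $(W,P,P')$. The left hand side attains its minimum in $L$, because
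  $\Gamma_p$ is a norm. By the minimax theorem, we may therefore choose
  $L$ after $(W,P,P')$.

  Let $\bar W=(W+V)/2$ and $\bar P=(P+P')/2$. Choose $L$ so that
  $\bar W^{1/2}L\bar P^{1/2}$ is the singular value decomposition of
  $\bar W^{1/2}A\bar P^{1/2}$ truncated to rank $N$. This is possible
  because truncation preserves zero rows and columns. Since
  $W,V\preceq2\bar W$ and $P,P'\preceq2\bar P$, Lemma~\ref{lm:profile}
  bounds the expression by $2R$.
\end{proof}

\subsection{The Decomposition Theorem}

The matrix $L$ above depends on $V$. We now find one that works for all
weightings and all small sets of columns.

\begin{theorem}\label{thm:decomp}
  We can write $A=L+E$ so that $\Gamma_p(L)\le2R$ and
  \[
  \Gamma_{p,k}(E)\le33\,(k/N)^{1/p}R\qquad\text{for all }1\le k\le N.
  \]
\end{theorem}
\begin{proof}
  Consider triples $\alpha=(k_\alpha,W_\alpha,P_\alpha)$, where
  $1\le k_\alpha\le N$, $W_\alpha\in\cW$, and $P_\alpha\in\cP$ has at
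  most $k_\alpha$ nonzero entries. Let $m_\alpha\triangleq N/k_\alpha$.
  By Lemma~\ref{lm:dual}, we need an $L$ in the compact convex set
  $\{L:\Gamma_p(L)\le2R\}$ such that
  \[
  f_\alpha(L)\triangleq m_\alpha^{1/p}\,
  \|W_\alpha^{1/2}(A-L)P_\alpha^{1/2}\|_{\tr}\le33R
  \qquad\text{for all }\alpha .
  \]
  Each $f_\alpha$ is convex and continuous. By compactness and the
  minimax theorem, it is enough to fix a finitely supported distribution
  $\pi$ on triples and to find such an $L$ with
  $\E_{\alpha\sim\pi}f_\alpha(L)\le33R$.

  If $p>2$, let $V\triangleq(\E_\pi W_\alpha^r)^{1/r}\in\cW$, and call a
  query $q$ \emph{heavy} for $\alpha$ if
  $(W_\alpha)_{qq}^r>2m_\alpha V_{qq}^r$. If $p=2$, let $V=I$ and call no
  query heavy. Let $H_\alpha$ be the coordinate projection onto the
  heavy queries. Take $L$ from Lemma~\ref{lm:single} for this $V$, and
  let $E=A-L$. Then
  \begin{equation}\label{eq:Ebounds}
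    \|V^{1/2}E\|_{1\to2}\le2R/\sqrt N,\qquad
    \Gamma_{p,N}(E)\le\Gamma_{p,N}(A)+\Gamma_p(L)\le3R .
  \end{equation}
  Write $X_\alpha\triangleq W_\alpha^{1/2}EP_\alpha^{1/2}$. We will show
  that
  \begin{align}
    m_\alpha^{1/p}\|(I-H_\alpha)X_\alpha\|_{\tr}&\le3R
    \quad\text{for every }\alpha,\label{eq:light}\\
    \E_\pi\,m_\alpha^{1/p}\|H_\alpha X_\alpha\|_{\tr}&\le30R.
    \label{eq:heavy}
  \end{align}
  Together these prove the theorem.

  For \eqref{eq:light}, note that $X_\alpha$ has rank at most $k_\alpha$
  and that $(I-H_\alpha)W_\alpha\preceq(2m_\alpha)^{1/r}V$. Using
  \eqref{eq:Ebounds} and $\frac1{2r}=\frac12-\frac1p$, we get
  \[
  \|(I-H_\alpha)X_\alpha\|_{\tr}
  \le\sqrt{k_\alpha}\,\|(I-H_\alpha)X_\alpha\|_F
  \le\sqrt{k_\alpha}\,(2m_\alpha)^{1/(2r)}\frac{2R}{\sqrt N}
  \le3R\,m_\alpha^{-1/p}.
  \]

  For \eqref{eq:heavy} we may assume $p>2$. We combine many triples into
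  one that involves about $N$ columns. Fill $N$ slots independently. A
  slot receives the triple $\alpha$ with probability
  $\pi(\alpha)/k_\alpha$, and stays empty with the remaining
  probability. We use the subscript $i$ for the triple in slot $i$, and
  sums over $i$ omit empty slots. The expected number of slots that
  receive $\alpha$ is $\pi(\alpha)m_\alpha$.

  Fix a query $q$. If $V_{qq}=0$, then $q$ is heavy for no triple in the
  support of $\pi$. Otherwise, the expected number of slots for which it
  is heavy is
  \begin{equation}\label{eq:rare}
    \sum_{\alpha:\ q\text{ heavy for }\alpha}\pi(\alpha)m_\alpha
    \le\sum_\alpha\pi(\alpha)\frac{(W_\alpha)_{qq}^r}{2V_{qq}^r}
    =\frac12 .
  \end{equation}
  Let $H_i'$ project onto the queries that are heavy for slot $i$ and
  for no other slot. Define
  \[
  \bar W\triangleq\sum_im_i^{-1/r}H_i'W_i,\qquad
  \bar P\triangleq\sum_im_i^{-1}P_i,\qquad
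  Z\triangleq\sum_im_i^{-1}.
  \]
  The $H_i'$ have disjoint supports, so $\|\diag\bar W\|_r^r\le Z$. Also,
  $\bar P$ has trace $Z$ and at most $\sum_ik_i=NZ$ nonzero entries. By
  Lemma~\ref{lm:dual}, \eqref{eq:union} and \eqref{eq:Ebounds},
  \[
  \|\bar W^{1/2}E\bar P^{1/2}\|_{\tr}
  \le Z^{1/(2r)}Z^{1/2}\sqrt{\lceil Z\rceil}\cdot3R\le3R(1+Z)^2 .
  \]
  The variable $Z$ has mean $1$ and is a sum of independent variables
  with values in $[0,1]$. Its variance is therefore at most $1$, and
  \begin{equation}\label{eq:above}
    \E\|\bar W^{1/2}E\bar P^{1/2}\|_{\tr}\le15R .
  \end{equation}

  On the other hand, $\bar W^{1/2}E\bar P^{1/2}$ has the same nonzero
  singular values as the matrix obtained by placing the matrices
  $m_i^{-1/2}\bar W^{1/2}EP_i^{1/2}$ side by side. The trace norm of a
  matrix is at least the sum of the trace norms of submatrices that
  share no rows and no columns. Taking the rows of $H_i'$ in the $i$-th
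  matrix, and using $\frac1{2r}+\frac12=1-\frac1p$, we obtain
  \[
  \|\bar W^{1/2}E\bar P^{1/2}\|_{\tr}
  \ge\sum_im_i^{-1+1/p}\|H_i'X_i\|_{\tr}.
  \]
  Condition on the triple in slot $i$. By \eqref{eq:rare} and
  independence, each of its heavy queries is kept by $H_i'$ with
  probability at least $1/2$. So the conditional expectation of $H_i'$
  is a diagonal matrix that dominates $H_i/2$. By Jensen's inequality,
  the conditional expectation of $\|H_i'X_i\|_{\tr}$ is at least
  $\|H_iX_i\|_{\tr}/2$. Hence
  \[
  \E\|\bar W^{1/2}E\bar P^{1/2}\|_{\tr}
  \ge\frac12\sum_\alpha\pi(\alpha)m_\alpha\cdot m_\alpha^{-1+1/p}
  \|H_\alpha X_\alpha\|_{\tr}.
  \]
  Comparing with \eqref{eq:above} gives \eqref{eq:heavy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
  Let $A=L+E$ be as in Theorem~\ref{thm:decomp}, and write $L=FB$ with
  $\|B\|_{1\to2}\le1$ and $\|F\|_{p,2}\le2R$. The columns of $E$ have
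  $\ell_p$ norm at most $\gamma\triangleq33RN^{-1/p}$.

  We split $E$ by the size of its entries. Let
  $J\triangleq\lceil\log_2(N|\quer|)\rceil$ and
  $\tau_j\triangleq2^{-j}\gamma$. For $0\le j\le J$, let $G_j$ consist of
  the entries of $E$ with absolute value in $(\tau_j/2,\tau_j]$, with
  zeros elsewhere. Each column of $G_j$ has at most
  $s_j\triangleq\min\{2^{(j+1)p},|\quer|\}$ nonzero entries, and
  \begin{equation}\label{eq:taus}
    \tau_js_j^{1/p}\le2\gamma .
  \end{equation}
  The remainder $G_*\triangleq E-\sum_jG_j$ satisfies
  $\|G_*v\|_p\le n|\quer|\tau_J\le2\gamma/\eps$ for all $v\in2nB_1$.

  We run Algorithm~\ref{alg:test} with $a_j=\tau_j\sqrt{s_j}$ and
  $\Phi_{j,k}=\Phi_k(G_j,\tau_j)$. When $p<4$ we add further tests,
  described below. We also release $y=Bx+\sigma g$, and we output
  $Fy+E\hat x$. This mechanism is additive by Lemma~\ref{lm:test}, and
  its error vector is $\sigma Fg+Ev$, where $v=\hat x-x$.

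  The usual bound on the maximum of Gaussians gives
  $\E\|Fg\|_p^2=O(\log(2|\quer|))\|F\|_{p,2}^2$, so the first term
  contributes $\lesssim R/\eps$ to the error. We always have
  $\|Ev\|_p\le2n\gamma$, so the event that \eqref{eq:pass} fails
  contributes at most $4\gamma/\eps$. It remains to show that
  \eqref{eq:pass} implies $\|Ev\|_p\lesssim N^{\kappa(p)}R/\eps$. By
  Lemma~\ref{lm:four}, \eqref{eq:pass} implies
  \begin{equation}\label{eq:fourj}
    \|G_jv\|_4\lesssim\tau_js_j^{1/4}\sqrt N/\eps .
  \end{equation}

  Assume first that $p\ge4$. We interpolate between \eqref{eq:fourj} and
  $\|G_jv\|_\infty\le4\tau_jN/\eps$, and then use \eqref{eq:taus}:
  \[
  \|G_jv\|_p\lesssim\tau_js_j^{1/p}N^{1-2/p}/\eps
  \lesssim N^{1-3/p}R/\eps .
  \]
  Summing over $j$ finishes this case.

  Now let $2\le p<4$, and let $p'\in(4/3,2]$ be the conjugate exponent.
  Set $k\triangleq\lceil N^{4/(p+2)}\rceil\le N$ and $m\triangleq N/k$.
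  Then $m=\Theta(N^{(p-2)/(p+2)})$, so
  \begin{equation}\label{eq:balance}
    N^{1/2-1/p}=\Theta(m^{1/2+1/p}),\qquad
    m^{1-1/p}=\Theta(N^{\kappa(p)}).
  \end{equation}
  For each $v'\in2n\net_k$, fix a vector $\psi$ with $\|\psi\|_{p'}=1$
  and $\langle\psi,Ev'\rangle=\|Ev'\|_p$. For each $j$, let
  $t_j\triangleq s_j/m^2$ and write $\psi=\psi_j^{\le}+\psi_j^{>}$, where
  $\psi_j^{\le}$ consists of the coordinates of absolute value at most
  $t_j^{-1/p'}$. Since $4/3<p'\le2$,
  \begin{equation}\label{eq:split}
    \|\psi_j^{\le}\|_2\le t_j^{1/p-1/2},\qquad
    \|\psi_j^{>}\|_{4/3}\le t_j^{1/p-1/4}.
  \end{equation}
  The further tests are the vectors $\psi_j^{\le}$, which we add to
  $\Phi_{j,k}$ for this one value of $k$. There are at most $|\net_k|$
  of them for each $j$, and they do not depend on the data.

  By Lemma~\ref{lm:sparse} and Theorem~\ref{thm:decomp}, some
  $v'\in2n\net_k$ satisfies
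  \[
  \|E(v-v')\|_p\lesssim\frac nk\,m^{-1/p}R\lesssim m^{1-1/p}R/\eps .
  \]
  For the corresponding $\psi$ we have
  $\|Ev\|_p\le\langle\psi,Ev\rangle+2\|E(v-v')\|_p$. We bound
  $\langle\psi_j^{\le},G_jv\rangle$ by \eqref{eq:pass}, and
  $\langle\psi_j^{>},G_jv\rangle$ by H\"older's inequality and
  \eqref{eq:fourj}. With \eqref{eq:split}, this gives
  \[
  \langle\psi,G_jv\rangle\lesssim\frac{\tau_j}{\eps}
  \Bigl(s_j^{1/2}\sqrt k\;t_j^{1/p-1/2}
       +s_j^{1/4}\sqrt N\;t_j^{1/p-1/4}\Bigr)
  =\frac{2\tau_js_j^{1/p}}{\eps}\sqrt N\,m^{1/2-2/p}.
  \]
  By \eqref{eq:taus} and \eqref{eq:balance}, the right hand side is
  $O(N^{1/2-1/p}m^{1/2-2/p}R/\eps)=O(m^{1-1/p}R/\eps)$. Summing over $j$
  and adding the contribution of $G_*$, we get
  $\|Ev\|_p\lesssim N^{\kappa(p)}R/\eps$.
\end{proof}

\section{Optimality of the Exponent}

We now prove the negative parts of Theorems~\ref{thm:main}
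and~\ref{thm:main2}.

\begin{theorem}\label{thm:lower}
  Let $\delta\le1/(8n)$. For every $p\in[2,\infty]$ there is a matrix
  $A$ with entries in $\{0,1\}$, and with $O(N^4)$ rows and columns, such
  that
  \[
  \add_p(n,A)=\Omega\bigl(N^{\kappa(p)}/\log^4(2N)\bigr)\cdot\opt_p(n,A).
  \]
  There is also such a matrix with
  $|\quer|^{-1/p}\add_p(n,A)=\Omega(N^{\max\{1/2,\,1-2/p\}}/\eps)$.
\end{theorem}

The second statement is included for completeness. Its two cases are
essentially due to~\cite{DN} and~\cite{CU}.

\subsection{The Hard Workloads}

Let $k$ be a power of two, and let $m$ and $K$ be positive integers,
with $km\le N$. Let $\Delta\triangleq(24m)^2$ and $|\univ|=2Kk\Delta$.
For each \emph{layer} $l\in[\Delta]$ we partition $\univ$ into $2Kk$
\emph{cells} $U^s_{l,b,i}$ of size $\Delta$, where $b\in[K]$, $i\in[k]$
and $s\in\{\pm1\}$. The \emph{block} $(l,b)$ is the union of the $2k$
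cells with these two indices.

Let $H$ be a $k\times k$ Hadamard matrix. Each block has $k$ queries.
The $j$-th query of block $(l,b)$ counts the elements in
$\bigcup_iU^{H_{ji}}_{l,b,i}$. Let $A$ be the resulting matrix. It has
$|\quer|=Kk\Delta=|\univ|/2$ rows.

\begin{lemma}\label{lm:random}
  The partitions can be chosen so that the following hold.
  \begin{enumerate}
  \item For every $\zeta\in[-1,1]^\univ$, the average over $(l,b,i)$ of
    $\frac1\Delta\bigl|\sum_{e\in U^{+}_{l,b,i}}\zeta_e
    -\sum_{e\in U^{-}_{l,b,i}}\zeta_e\bigr|$ is at most $1/(4m)$.
  \item If $K=N^2$, then for all $1\le a\le N$ and $a'\ge1$, any $a$
    elements and any $a'$ blocks have fewer than $12(a+a')$ incidences.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Choose the partitions uniformly and independently.

  For the first property it suffices, by convexity, to consider
  $\zeta\in\{\pm1\}^\univ$. Fix $\zeta$ and a sign for each of the
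  $|\univ|/2$ differences. The distribution is unchanged if we match each
  $U^+_{l,b,i}$ with $U^-_{l,b,i}$ and swap each matched pair
  independently with probability $1/2$. Given the matchings, the signed
  sum of the differences is a sum of $|\univ|\Delta/2$ independent
  symmetric variables in $[-2,2]$. By Hoeffding's inequality, it exceeds
  $3|\univ|\sqrt\Delta$ with probability at most $e^{-9|\univ|/4}$. There
  are $2^{3|\univ|/2}$ choices of $\zeta$ and the signs. So, except with
  probability $e^{-|\univ|}$, the average is always at most
  $6/\sqrt\Delta=1/(4m)$.

  For the second property, let $M=12(a+a')$. There are at most
  $|\univ|^{a+a'}$ ways to choose the elements and the blocks, and at
  most $(eaa'/M)^M\le(eN/12)^M$ ways to choose $M$ element--block pairs
  among them. Given the blocks of fewer than $N$ other elements in a
  layer, an element lies in a specified block of that layer with
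  probability at most $(|\univ|/K)/(|\univ|-N)\le2/K$. It cannot lie in
  two blocks of one layer. So all $M$ pairs are incidences with
  probability at most $(2/N^2)^M$. Since $|\univ|\le1152N^4$, the
  property fails with probability at most
  \[
  \sum_{a,a'\ge1}\Bigl(1152N^4\Bigl(\frac e{6N}\Bigr)^{12}\Bigr)^{a+a'}
  \le\sum_{a,a'\ge1}10^{-a-a'}=\frac1{81}.\qedhere
  \]
\end{proof}

\subsection{The Error of Additive Mechanisms}

\begin{lemma}\label{lm:addlb}
  If $\delta\le1/(8n)$, then for every $K$ the matrix above satisfies
  $\add_p(n,A)\ge mk^{1/2+1/p}/(8\eps)$.
\end{lemma}
\begin{proof}
  Let $f(Bx+z)$ be an additive mechanism. Let $\rho_0$ be the density of
  $z$, and let $\rho_e$ be the density of $z$ plus the column of $B$
  indexed by $e$, both with respect to a common dominating measure.
  Clipping $\rho_e$ to the interval $[e^{-\eps}\rho_0,e^\eps\rho_0]$ and
  using privacy, we can write
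  \[
  \rho_e=(1+\zeta_e)\rho_0+\xi_e,\qquad
  |\zeta_e|\le e^\eps-1\le2\eps,\qquad\int|\xi_e|\le2\delta .
  \]
  Let $d_{l,b,i}$ be the total variation distance between the average of
  $\rho_e$ over $U^+_{l,b,i}$ and its average over $U^-_{l,b,i}$. Apply
  the first property of Lemma~\ref{lm:random} pointwise to
  $\zeta/(2\eps)$, and integrate against $\rho_0$. This shows that the
  average of $d_{l,b,i}$ is at most $\eps/(4m)+2\delta$. Fix a block
  $(l,b)$ for which the average over $i$ obeys the same bound.

  Let $M\triangleq\lfloor m/\eps\rfloor\ge m/(2\eps)$, and draw
  $s\in\{\pm1\}^k$ uniformly. Form a database by taking, for each $i$,
  $M$ independent uniform samples from $U^{s_i}_{l,b,i}$. Its size is
  $kM\le n$.

  To flip $s_i$, we replace the corresponding $M$ samples one at a time.
  In each step, all the other samples add an independent vector to the
  release, which cannot increase total variation distance. So flipping
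  $s_i$ changes the law of $Bx+z$ by at most $Md_{l,b,i}$. On average
  over $i$ this is at most $1/4+2n\delta\le1/2$. Any estimate
  $\hat s\in\R^k$ computed from the release therefore satisfies
  \[
  \E\|\hat s-s\|_2^2\ge\sum_i\Pr[\hat s_is_i\le0]
  \ge\sum_i\frac{1-Md_{l,b,i}}2\ge\frac k4 .
  \]

  The true answers to the queries of block $(l,b)$ are
  $\frac M2(k\mathbf 1+Hs)$. Write the mechanism's answers to them as
  $\frac M2(k\mathbf 1+H\hat s)$. On these $k$ queries alone, the
  $\ell_p$ error is at least
  $k^{1/p-1/2}\frac M2\|H(\hat s-s)\|_2=\frac M2k^{1/p}\|\hat s-s\|_2$.
  The lemma follows.
\end{proof}

\subsection{The Error of General Mechanisms}

\begin{lemma}\label{lm:gamma}
  If $K=N^2$, then
  $\Gamma_{p,N}(A)=O\bigl(N^{1/p}(\sqrt k+(m^2k)^{1/p})\bigr)$.
\end{lemma}
\begin{proof}
  Let $|S|\le N$, and consider the incidence graph between $S$ and the
  blocks. By Lemma~\ref{lm:random}, every nonempty subgraph has a vertex
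  of degree less than $24$. Repeatedly remove such a vertex and assign
  its remaining edges to it. Each vertex receives fewer than $24$ edges.
  Write $A_S=A'+A''$, where $A'$ contains the entries coming from edges
  assigned to elements, and $A''$ contains those coming from edges
  assigned to blocks.

  Each row of $A''$ has fewer than $24$ ones, and at most $N\Delta k$
  rows are nonzero. The factorization $A''=A''I$ gives
  $\Gamma_p(A'')=O((Nm^2k)^{1/p})$.

  Say that $e\in S$ \emph{uses} a cell if $e$ lies in the cell and the
  edge between $e$ and the cell's block is assigned to $e$. We factor
  $A'=FB$ through the used cells. The matrix $B$ records which elements
  use which cells, and $F$ records which used cells of its own block a
  query counts. Then $\|B\|_{1\to2}\le\sqrt{24}$. If block $\beta$ has
  $t_\beta$ used cells, then $t_\beta\le2k$ and
  $\sum_\beta t_\beta\le24N$. Hence
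  \[
  \|F\|_{p,2}\le\Bigl(\sum_\beta kt_\beta^{p/2}\Bigr)^{1/p}
  \le\bigl(24Nk(2k)^{p/2-1}\bigr)^{1/p}=O(N^{1/p}\sqrt k),
  \]
  with the usual interpretation for $p=\infty$.
\end{proof}

To turn this bound into a mechanism, we select sparse databases with the
exponential mechanism, as Blum, Ligett and Roth~\cite{BLR} do. We
proceed in rounds, each of which halves the size of the part of the
database that is still unexplained. The next lemma holds for any $A$.

\begin{lemma}\label{lm:optub}
  Let $\ell\triangleq\ln(4N|\quer||\univ|)$. There is an
  $(\eps,0)$-differentially private mechanism with $\ell_p$ error
  $O(\ell^4\,\Gamma_{p,N}(A)/\eps)$.
\end{lemma}
\begin{proof}
  Write $\Gamma=\Gamma_{p,N}(A)$, and set
  \[
  T=\lceil\log_2N\rceil+1,\quad\eps'=\frac\eps T,\quad n_t=2^{-t}n,\quad
  k_t=\Bigl\lfloor\frac{\eps'n_t}{16\ell}\Bigr\rfloor,\quad
  \eta=\frac{32C_0\ell^{3/2}\Gamma}{\eps'} .
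  \]
  Note that $k_t\le N$ and $k_T=0$. Start with $x_0=0$. For
  $t=0,1,\ldots$, as long as $k_t\ge1$, select $v_t\in n_t\net_{k_t}$ by
  the exponential mechanism with parameter $\eps'$ and loss
  \[
  d_t(x,v)\triangleq\min\{\|u\|_1:\|A(x-x_t-v-u)\|_p\le(t+1)\eta\},
  \]
  and set $x_{t+1}=x_t+v_t$. Output $Ax_t$ for the final $t$. A change
  in $x$ can be absorbed into $u$, so the loss has sensitivity one. There
  are at most $T$ rounds, so the mechanism is $(\eps,0)$-differentially
  private.

  We maintain the invariant that $\|A(x-x_t-u)\|_p\le t\eta$ for some
  $u\in n_tB_1$. It holds for $t=0$ with $u=x$. Suppose that it holds for
  $t$ and that $k_t\ge1$. Since $n_t/k_t\le32\ell/\eps'$,
  Lemma~\ref{lm:sparse} gives a $v\in n_t\net_{k_t}$ with
  $\|A(u-v)\|_p\le\eta$. This candidate has loss zero. By
  Lemma~\ref{lm:exp}, except with probability $e^{-3\ell}$, the selected
  candidate has loss at most $2(k_t\ell+3\ell)/\eps'\le n_t/2$. This is
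  the invariant for $t+1$.

  At the end $n_t<16\ell/\eps'$, and the columns of $A$ have $\ell_p$
  norm at most $\Gamma$. So the invariant bounds the error by
  $T\eta+16\ell\Gamma/\eps'=O(\ell^4\Gamma/\eps)$. The invariant fails
  with probability at most $Te^{-3\ell}\le N^{-2}$, and the error never
  exceeds $3n\Gamma$. Failure therefore contributes $O(\Gamma/\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
  Take $K=N^2$. Lemmas~\ref{lm:addlb}, \ref{lm:gamma}
  and~\ref{lm:optub} give
  \[
  \frac{\add_p(n,A)}{\opt_p(n,A)}
  =\Omega\Bigl(\frac1{\log^4(2N)}\Bigr)\cdot
  \frac{mk^{1/2+1/p}}{N^{1/p}\bigl(\sqrt k+(m^2k)^{1/p}\bigr)} .
  \]
  For $p\ge4$, take $k=1$ and $m=N$. The last fraction is then
  $\Omega(N^{1-3/p})$.

  For $p<4$, let $k$ be the largest power of two not exceeding
  $N^{4/(p+2)}$, and let $m=\lfloor N/k\rfloor$. Then
  $m=\Theta(N^{(p-2)/(p+2)})$ and $(m^2k)^{1/p}=\Theta(\sqrt k)$. The
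  last fraction is
  $\Theta(m(k/N)^{1/p})=\Theta(m^{1-1/p})=\Theta(N^{\kappa(p)})$.

  For the second statement take $K=1$, so that $|\quer|=576m^2k$. By
  Lemma~\ref{lm:addlb},
  $|\quer|^{-1/p}\add_p(n,A)=\Omega(m^{1-2/p}\sqrt k/\eps)$. Choose $m=1$
  and $k=\Theta(N)$ if $p\le4$, and $m=N$ and $k=1$ otherwise.
\end{proof}

\section{Conclusion}

We have determined, up to polylogarithmic factors, the competitiveness
ratio of additive mechanisms for every $\ell_p$ error with $p\ge2$. The
main question left open is computational. Our regression step uses
exponentially many tests, and we do not know whether the fourth moment
bound of Theorem~\ref{thm:bounded} can be achieved by polynomial time
post-processing. Another question is how the exponent $\kappa(p)$
decreases if a mechanism may make two, or any fixed number of, rounds of
noisy linear measurements, each chosen after seeing the previous ones.

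\end{document}
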